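\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\oo{\mathtt{o}}
\newcommand\ee{\mathtt{e}}
\newcommand\nt[1]{\mathit{#1}}
\newcommand\order{\mathit{order}}
\newcommand\num[1]{\underline{#1}}
\newcommand\enc[1]{\langle #1\rangle}
\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\TIME{\mathsf{TIME}}
\newcommand\BPTIME{\mathsf{BPTIME}}
\newcommand\BPP{\mathsf{BPP}}
\newcommand\IP{\mathit{IP}}
\newcommand\node{\mathsf{node}}
\newcommand\true{\mathsf{true}}
\newcommand\false{\mathsf{false}}

\title{On the Time Complexity of\\ Probabilistic Higher-Order Recursive Programs}
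\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic higher-order recursion schemes (PHORS) are simply typed recursive
programs that can toss a coin but have no integers, recursive types or store.
Without the coin they decide only regular languages. With it they are known to
simulate counter machines, with exponential slowdown. We prove that they simulate
random-access machines with \emph{polylogarithmic} slowdown. We present the input
word as a term, count rewriting steps, and allow two-sided bounded error. For every
constructible bound $T(n)\ge n+2$ and every $\varepsilon>0$, a language decided in
time $T$ by a probabilistic RAM with logarithmic word size is decided by an order-6
PHORS in $T\log^{O(1)}T$ steps, by an order-4 PHORS in $O(T^{1+\varepsilon})$ steps,
and by an order-3 PHORS in $O((n^2+T)^{1+\varepsilon})$ steps. In particular,
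polynomial time at any order from 3 on is exactly $\BPP$. We also prove unconditional
lower bounds in the same model. One linear-time language requires $2^{\Omega(n)}$
steps at order 2, $\Omega(n^2/\log n)$ steps at order 3, and $n^{1+\delta}$ steps at
order 4, where $\delta>0$ depends on the scheme. The least order that allows
polylogarithmic slowdown is therefore 5 or 6.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Higher-order model checking works because simply typed programs over finite data are
weak. They can build arbitrarily large closures, but they cannot inspect them, and
they cannot even compare two Church numerals. Their reachability and temporal
properties are decidable~\cite{Ong}. When they are given a word as input, they decide
only regular languages (see~\cite{HK} and Remark~\ref{rem:regular}).

Kobayashi, Dal Lago and Grellois~\cite{KDG} added probabilistic choice to these
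programs and called the resulting model PHORS. They hoped that the weakness of the
underlying language would again make some verification problems solvable. They found
that almost sure termination is undecidable at order 2. An appendix to the revised
version of their paper goes further and simulates two-counter machines with bounded
error, still at order 2.

That simulation is very slow: a zero test at the $s$-th simulated instruction takes at
least $2^s$ steps. It therefore leaves open how much PHORS can do in a feasible amount
of time. There is a precedent for expecting very little. Two-way probabilistic finite
automata recognize non-regular languages~\cite{Freivalds}, but in polynomial expected
time they recognize only regular ones~\cite{DS}. One might hope that fast PHORS are
similarly weak, and so easier to analyze than general probabilistic programs.

In the present paper we show that this is not so. Up to a polylogarithmic factor,
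PHORS decide languages as fast as probabilistic random-access machines. We also show
that the order of types governs their speed. Table~\ref{tab:results} summarizes the
results, in the model defined in Section~\ref{sec:model}.

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Order & Sufficient for RAM time $T$ & Necessary for one linear-time language\\
\midrule
2 & & $2^{\Omega(n)}$\\
3 & $O((n^2+T)^{1+\varepsilon})$ & $\Omega(n^2/\log n)$\\
4 & $O(T^{1+\varepsilon})$ & $n^{1+\delta}$\\
6 & $T\log^{O(1)}T$ & \\
\bottomrule
\end{tabular}
\caption{Rewriting steps for deciding a language with bounded error, when the input of
length $n$ is given as a term. Here $T\ge n+2$ is constructible, $\varepsilon>0$ is
arbitrary, and $\delta>0$ depends on the scheme.}
\label{tab:results}
\end{table}

A fast simulation faces two obstacles. The first is that a number stored in the bias
of a coin can only be read by sampling, which takes time exponential in its number of
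bits. We therefore store only very small numbers in coins, and compare them by a
random walk with a timer. The second is that simple types do not allow a closure to
return a part of its own type, so a search tree cannot be taken apart and updated. We
use trees that are only ever built and queried, and rebuild them on a schedule that
keeps the amortized cost low.

The lower bounds measure how much information can pass through a simple type. In the
weighted relational model, the interaction between a term and its context is described
by a forest whose depth is bounded by the order of the type. The forest is
\emph{unordered}, since a closure cannot remember its earlier calls. At low orders
there are too few such forests to carry one bit per step.

Our contributions are as follows.
\begin{enumerate}
\item[(i)] A bounded-error simulation of time-bounded probabilistic RAMs by order-6
PHORS with polylogarithmic slowdown. This is in
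Sections~\ref{sec:compare}--\ref{sec:six}.
\item[(ii)] The simulations at orders 4 and 3, and the resulting characterization of
$\BPP$. These are in Section~\ref{sec:decrease}.
\item[(iii)] The lower bounds at orders 2, 3 and 4, which use no complexity-theoretic
assumption. These are in Section~\ref{sec:lower}.
\end{enumerate}
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conc} concludes.

\section{PHORS as Recognizers and Their Running Time}
\label{sec:model}

We recall the syntax of~\cite{KDG}. Types are given by
$\kappa::=\oo\mid\kappa_1\to\kappa_2$, with $\order(\oo)=0$ and
$\order(\kappa_1\to\kappa_2)=\max(\order(\kappa_1)+1,\order(\kappa_2))$. Terms are built
by well-typed application from variables, non-terminals and two constants
$\ee,\Omega:\oo$. A PHORS has finitely many non-terminals, each with one rule
\[ F\,x_1\cdots x_j = t_L\oplus_p t_R, \]
where $p\in[0,1]$ is rational and $t_L,t_R$ have type $\oo$. In one \emph{step}, a
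closed term $F\,s_1\cdots s_j$ of type $\oo$ is rewritten to
$[\tilde s/\tilde x]t_L$ with probability $p$ and to $[\tilde s/\tilde x]t_R$
otherwise. Rewriting takes place only at the head. The order of a PHORS is the largest
order of the type of a non-terminal.

We write $F\,\tilde x=t_L$ when $p=1$. Inside a term, $s\oplus t$ stands for a call of
a non-terminal that makes a fair choice between its two arguments. An abstraction
stands for a fresh non-terminal applied to the free variables of the abstraction.

Since PHORS have no data, an input word has to be supplied as a term. We use one
function symbol for each letter, as in the Church encoding.

\begin{definition}[Recognizers]
A \emph{recognizer} is a PHORS with a type $\kappa$ and distinguished non-terminals
$W_0,W_1:\kappa\to\kappa$, $Z:\kappa$ and $\nt{Main}:\kappa\to\oo$. For
$w=w_1\cdots w_n\in\{0,1\}^*$, put
\[ \enc{w}=W_{w_1}(W_{w_2}(\cdots(W_{w_n}Z)\cdots)). \]
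A run on $w$ starts from $\nt{Main}\,\enc w$. It \emph{accepts} if it reaches $\ee$ and
\emph{rejects} if it reaches $\Omega$. The recognizer \emph{decides $X$ within $T(n)$
steps} if, for every $w$, with probability at least $\frac23$ it gives the correct
answer to ``$w\in X$?'' within $T(|w|)$ steps. We write $\TIME_k(T)$ for the class of
languages decided within $O(T(n))$ steps by a recognizer of order at most $k$.
\end{definition}

The rules and the types are the same for all inputs. The probability of accepting $w$
is the termination probability of $\nt{Main}\,\enc w$ in the sense of~\cite{KDG}. In a
recognizer of order $k$ we have $\order(\kappa)\le k-1$.

\begin{remark}
\label{rem:regular}
The words accepted with positive probability form a regular language, by the usual
finite-model argument. Interpret $\oo$ as $\{0<1\}$, function types by monotone
functions, $\ee$ as $1$, $\Omega$ as $0$, a choice as the maximum of its possible
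branches, and recursion by least fixpoints. A term can reach $\ee$ exactly when its
value is $1$, and a finite automaton computes the value of $\enc w$. Thus recognizers
without probabilistic choice decide only regular languages, whatever their order and
running time.
\end{remark}

A \emph{probabilistic RAM} has finitely many registers and a memory indexed by
$\mathbb N$, all holding natural numbers. Initially the input is in the first $n$ cells,
$n$ is in a register, and everything else is $0$. In one step the machine can load a
constant, perform addition, truncated subtraction, multiplication or integer division,
load or store through a register, branch on zero, draw a random bit, accept or reject.

A language is in $\BPTIME(T)$ if some such machine decides it with error at most
$\frac13$, always halts within $O(T(n))$ steps, and handles only numbers bounded by
$T(n)^{O(1)}$. We call $T$ \emph{constructible} if $T(n)\ge n+2$ and a deterministic RAM
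computes $T(n)$ within the same bounds. The union of $\BPTIME(T)$ over all polynomials
$T$ is $\BPP$.

Counting rewriting steps does not hide any work.

\begin{proposition}
\label{prop:converse}
$\TIME_k(T)\subseteq\BPTIME(T)$ for every $k$ and every constructible $T$.
\end{proposition}
\begin{proof}
Store the current term as a graph of binary applications with shared subterms. The
number of arguments of the head and the sizes of the rules are bounded, so a step
follows and allocates $O(1)$ pointers. A rational choice needs $O(1)$ fair bits in
expectation. Stopping after a large constant multiple of $T(n)$ instructions leaves a
success probability of at least $0.6$, which repetition raises to $\frac23$.
\end{proof}

\section{Simulation of Random-Access Machines}
\label{sec:upper}

We prove in this section the following converse of Proposition~\ref{prop:converse}.

\begin{theorem}
\label{thm:upper}
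There is an absolute constant $c^*$ such that, for every constructible $T$ and every
$\varepsilon>0$, the class $\BPTIME(T)$ is contained in each of
\[ \text{(a) }\ \TIME_6(T\log^{c^*}T),\qquad
   \text{(b) }\ \TIME_4(T^{1+\varepsilon}),\qquad
   \text{(c) }\ \TIME_3((n^2+T)^{1+\varepsilon}). \]
The recognizers use only fair choices.
\end{theorem}

We first construct a comparison of small integers, which is the only source of error
in the simulation. We then simulate a RAM by an intermediate machine that has small
integers and decision trees. Finally we translate that machine into PHORS in two ways.

\subsection{Comparing Small Integers}
\label{sec:compare}

Let $C=\oo\to\oo\to\oo$. A closed term $g:C$ is a \emph{coin of bias $p$} if $g\,x\,y$
reduces to $x$ with probability $p$ and to $y$ with probability $1-p$. We read these
outcomes as true and false. Different tosses of a coin are independent. We put
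$c^1\,x\,y=c\,x\,y$ and $c^{r+1}\,x\,y=c\,(c^r\,x\,y)\,y$, so that $c^r$ has bias $p^r$
if $c$ has bias $p$. Consider the following rules, which have order at most 3.
\begin{align*}
\nt{Zero}\;x\;y&=x\\
\nt{Succ}\;g\;x\;y&=y\oplus g\;x\;(\nt{Succ}\;g\;x\;y)\\
\nt{Mix}\;i\;j\;x\;y&=(i\;x\;y\oplus\nt{Succ}\;i\;x\;y)\oplus j\;y\;x\\
\nt{Walk}\;c\;g\;x\;y&=c^8\;y\;\bigl(g\;x\;(\nt{Walk}\;c\;g\;(\nt{Walk}\;c\;g\;x\;y)\;y)\bigr)\\
\nt{Test}\;c\;g\;x\;y&=c^4\;x\;\bigl(\nt{Walk}\;c\;g\;(\nt{Test}\;c\;g\;x\;y)\;y\bigr)\\
\nt{Id}\;g\;x\;y&=g\;x\;y\\
\nt{Amp}\;a\;g\;x\;y&=a\,g\;\bigl(a\,g\;x\;(a\,g\;x\;y)\bigr)\;\bigl(a\,g\;(a\,g\;x\;y)\;y\bigr)\\
\nt{Lt}\;a\;c\;i\;j\;x\;y&=a\;(\nt{Test}\;c\;(\nt{Mix}\;i\;j))\;x\;y.
\end{align*}
The \emph{numeral} $\num i$ is $\nt{Succ}$ applied $i$ times to $\nt{Zero}$. The
\emph{comparator} $\nt{lt}_{K,\ell}$ is
$\nt{Lt}\,(\nt{Amp}^\ell\,\nt{Id})\,\num K$, of the order-2 type $C\to C\to C$.

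The non-terminal $\nt{Walk}$ is the random walk used in~\cite{KDG} to turn a bias below
$\frac12$ into divergence. Here the coin $c^8$ acts as a timer and turns divergence into
the answer false.

\begin{lemma}
\label{lem:compare}
Let $K\ge10$ and $0\le i,j\le K$. Then $\nt{lt}_{K,\ell}\,\num i\,\num j$ is a coin whose
outcome differs from the truth value of $i<j$ with probability at most $K^{-2^\ell}$. A
toss takes $O(3^\ell K^9)$ steps in expectation.
\end{lemma}
\begin{proof}
If $g$ has bias $p$, then $\nt{Succ}\,g$ has bias $p/(1+p)$ and tosses $g$ an expected
$1/(1+p)\le1$ times. Hence $\num i$ has bias $p_i=1/(i+1)$ and expected cost $O(i+1)$.
The bias of $g=\nt{Mix}\,\num i\,\num j$ is
\[ p=\frac12+\frac12\Bigl(\frac{p_i+p_{i+1}}2-p_j\Bigr). \]
Put $L=K+1$ and $\gamma=1/(8L^2)$. Since $(p_i-p_{i+1})/4\ge\gamma$, we have
$p\ge\frac12+\gamma$ if $i<j$, and $p\le\frac12-\gamma$ otherwise.

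Let $c=\num K$, $\lambda=L^{-4}$ and $\theta=L^{-8}$. In each round, $\nt{Test}$ answers
true with probability $\lambda$ and otherwise starts a walk at height $1$. The height
is the number of pending calls of $\nt{Walk}$. Before each move, the timer answers false
with probability $\theta$. A move goes down with probability $p$ and up otherwise. At
height $0$ the next round begins.

Suppose $p\le\frac12-\gamma$. A walk reaches $0$ with probability at most
$p/(1-p)\le1-2\gamma$. The answer true therefore has probability at most
\[ \sum_{r\ge0}\lambda(1-2\gamma)^r=\frac{\lambda}{2\gamma}=\frac4{L^2}. \]
Suppose $p\ge\frac12+\gamma$. Without the timer, the expected number of walks is at most
$1/\lambda$, and each has at most $1/(2\gamma)$ moves in expectation. The timer therefore
fires with probability at most $\theta/(2\gamma\lambda)=4/L^2$.

In both cases $\nt{Walk}$ is unfolded at most $1/\theta$ times in expectation, and
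$\nt{Test}$ at most once more than $\nt{Walk}$. Given the past, each unfolding has
expected cost $O(K)$. So $\nt{Test}\,c\,g$ has expected cost $O(K^9)$ and error
$e_0\le4/L^2\le1/(3K)$. Each application of $\nt{Amp}$ takes the majority of three
tosses. Thus $e_{\ell+1}\le3e_\ell^2$, which gives $3e_\ell\le K^{-2^\ell}$, and the cost
grows by a factor $O(3^\ell)$.
\end{proof}

\subsection{A Memory Made of Decision Trees}
\label{sec:tree}

A \emph{tree machine} is a finite flowchart program with a fair coin. It is run with
parameters $B\ge2$ and $m\ge1$. Let $D=3m$, and let $K$ be any integer with
$K\ge\max(B,D+1)$. Each of its finitely many variables holds one of the following.
\begin{itemize}
\item A \emph{small integer} in $\{0,\dots,K\}$. The operations are the constants
$0,B,m$, successor (below $K$) and comparison.
\item A \emph{tree}, built from $\true$ and $\false$ by the constructor
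$\node(r,c,t,t')$, where $r\le D$ and $c$ are small integers. A tree can be
\emph{evaluated} on an array $q$ of small integers. The value of $\node(r,c,t,t')$ is
that of $t$ if $q[r]=c$, and that of $t'$ otherwise.
\item An \emph{array} of small integers or of trees, indexed by $0,\dots,D$, whose
entries can be read and written.
\end{itemize}
No operation extracts a subtree. An evaluation costs the number of vertices that it
visits, and every other operation costs $1$.

\begin{lemma}
\label{lem:tree}
There is an absolute constant $c_0$ such that every probabilistic RAM $M$ is simulated
by a tree machine in the following sense, for all $B$ and $m$.
\begin{enumerate}
\item It receives the letters of $w$ one at a time and then simulates $M$ on $w$, using
its coin only for the random bits of $M$. Receiving a letter counts as a step.
\item It stops with \emph{overflow} as soon as the number of steps, or a number computed
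by $M$, reaches $B^m$.
\item The first $t$ steps cost $O((t+1)(Bm)^{c_0})$ in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Here ``polynomial'' means polynomial in $B$ and $m$, with an absolute exponent. The
registers of $M$, the number of steps and the number of stores are kept as $m$ digits in
base $B$, most significant first. The predecessor of a small integer is found by
counting up to it. Sums and products of digits are found by repeatedly incrementing a
two-digit counter. The schoolbook algorithms then give all arithmetic operations, with
overflow detection, at polynomial cost. Receiving a letter is a store followed by an
increment. It remains to implement the memory.

\emph{Tries.} If the $s$-th store writes $v$ at address $a$, its \emph{record} is the
string of $D$ digits obtained by concatenating $a$, $s$ and $v$. A string of at most
$D$ digits is held in an array, padded with the symbol $B$. A \emph{trie} for a set $R$
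of records is a tree of depth at most $(B+1)(D+1)$ that evaluates to true on such a
string exactly when it is a prefix of a record in $R$. The tree $\false$ is a trie for
the empty set.

Suppose that $R$ is not empty and that we can test whether a string is a prefix of a
record in $R$. A trie for $R$ is obtained by calling the following procedure on the
empty string. Its argument $u$ is always such a prefix, and $r$ is the length of $u$.
\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
\>$\mathsf{build}(u)$:\\
\>\>$t:=\node(r,B,\true,\false)$;\\
\>\>if $r<D$, then for $c=0,\dots,B-1$:\\
\>\>\>if $uc$ is a prefix of a record in $R$, then $t:=\node(r,c,\mathsf{build}(uc),t)$;\\
\>\>return $t$.
\end{tabbing}
By downward induction on $r$, the result is correct on all extensions of $u$ and has
depth at most $(B+1)(D+1-r)$. There is at most one active call for each $r$, so the local
variables fit in arrays. There are at most $D|R|+1$ calls, each making at most $B$
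prefix tests.

\emph{Stores.} We use the logarithmic method of Bentley and Saxe~\cite{BS}, in base $B$.
The records are partitioned into sets $R_0,\dots,R_{m-1}$, and an array holds a trie for
each set. At the $s$-th store, let $j$ be the largest integer such that $B^j$ divides
$s$. Replace $R_j$ by the union of $R_0,\dots,R_j$ and the new record, and make
$R_0,\dots,R_{j-1}$ empty. The new trie is made by $\mathsf{build}$. A prefix test
evaluates the old tries and inspects the new record, at polynomial cost.

After $s$ stores, $|R_j|$ is $B^j$ times the digit of weight $B^j$ in $s$, so
$|R_j|<B^{j+1}$. During the first $t$ stores, $R_j$ is rebuilt at most $t/B^j$ times.
The sizes of all rebuilt sets thus sum to at most $tBm$, and the total cost is $t$
times a polynomial.

\emph{Loads.} To read address $a$, test whether $a$ is a prefix of any record. If it is
not, the content is $0$. Otherwise extend it repeatedly by the largest digit that keeps
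it a prefix of some record. This finds the latest record for $a$, whose last $m$ digits
are the content. The cost is polynomial.
\end{proof}

For the rest of Section~\ref{sec:upper}, fix $X\in\BPTIME(T)$ and a RAM $M$ that decides
$X$ with error at most $\frac1{10}$. Since $T$ is constructible, we may assume that $M$
begins by computing $U=T(n)^{c_M}$ deterministically, with $c_M$ so large that $U$ bounds
all numbers and the total number of steps. The tree machine then overflows if and only
if $B^m\le U$, and in that case it does so before using its coin. We may therefore
restart it with larger parameters without changing the distribution of its answer.

\subsection{Construction of the Order-6 Recognizer}
\label{sec:six}

Here $B=2$, and $m$ will be $O(\log T)$.

\paragraph{Control and data.}
Each program point of the tree machine becomes a non-terminal whose parameters hold
the variables. Further parameters hold $\num m$, $\num K$, the term
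$\nt{Amp}^\ell\,\nt{Id}$ and the comparator $\nt{lt}$; we omit these from the notation. An
assignment is a tail call with a changed argument. A test passes the two possible next
calls to a coin. Small integers are numerals, and their equality is tested by
\[ \nt{Eq}\;i\;j\;x\;y=\nt{lt}\;i\;j\;y\;(\nt{lt}\;j\;i\;y\;x). \]
Integer arrays, trees and tree arrays have the respective types
\[ \sigma=C\to C\to C,\qquad \tau=\sigma\to C,\qquad \rho=C\to(\tau\to\oo)\to\oo, \]
of orders 2, 3 and 5. For $q:\sigma$, the coin $q\,r\,c$ tests whether $q[r]=c$. For
$a:\rho$, the term $a\,r\,z$ passes $a[r]$ to the continuation $z$. The constructors are
\begin{align*}
\nt{True}\;q\;x\;y&=x\qquad\qquad \nt{False}\;q\;x\;y=y\\
\nt{Node}\;r\;c\;t\;t'\;q\;x\;y&=q\;r\;c\;(t\;q\;x\;y)\;(t'\;q\;x\;y)\\
\nt{Set}\;q\;r\;c\;r'\;c'\;x\;y&=\nt{Eq}\;r\;r'\;(\nt{Eq}\;c\;c'\;x\;y)\;(q\;r'\;c'\;x\;y)\\
\nt{Put}\;a\;r\;t\;r'\;z&=\nt{Eq}\;r\;r'\;(z\;t)\;(a\;r'\;z).
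\end{align*}
An array is a chain of $D+1$ applications of $\nt{Set}$ or $\nt{Put}$, one for each index,
on top of a dummy term. An entry of an integer array is read by trying all $c\le K$. An
entry of a tree array is read by passing the next program point as $z$. To write an
entry, we read all the others and build a new chain.

Reading returns a numeral or the stored tree itself, with no wrapper around it. The
cost of an access therefore does not grow with the number of earlier writes. As long
as all comparisons are correct, each unit of cost of the tree machine takes $O(K^3)$
comparisons and $O(K^3)$ other steps.

\paragraph{Reading the input.}
Let $\kappa=\sigma\to C\to(\tau\to\oo)\to\oo$. This type has order 5, also when the omitted
parameters are added. Its first argument is an $m$-digit binary counter $N$. We put
$Z\,N\,r\,z=z\,\nt{False}$, and let $W_b\,f\,N\,r\,z$ continue as
\[
\begin{array}{ll}
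f\;(N-1)\;r\;z & \text{if } N>0,\\[3pt]
z\;(\nt{Node}\;\num m\;\num b\;\nt{True}\;\nt{False}) & \text{if } N=0,\ r=m,\\[3pt]
W_b\,f\;0\;(r+1)\;\bigl(\lambda t.\,W_b\,f\;2^{m-r-1}\,(r+1)\,
 (\lambda t'.\,z\,(\nt{Node}\;r\;\num 0\;t\;t'))\bigr) & \text{if } N=0,\ r<m.
\end{array}
\]
The tests and the new counters are computed before the call, by tree machine code
translated as above.

Number the letters of a word $v$ from $0$. We claim that $\enc v\,N\,r\,z$ passes to $z$ a
tree of depth at most $m-r+1$ with the following property. If $q[r],\dots,q[m-1]$ are the
binary digits of $i$, then the tree is true on $q$ exactly when letter $N+i$ of $v$ exists
and equals $q[m]$. This follows by downward induction on $r$, with an inner induction on
$|v|$.

We call $\enc w\,0\,0\,z$. For each $r$, the stretches of $w$ that are skipped are
disjoint. So the call visits $O(m\cdot\min(n+1,2^m))$ symbols, at $m^{O(1)}$ comparisons
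each. The tree machine then obtains the letters of $w$, and detects its end, by
evaluating the resulting tree. If $n\ge2^m$, it overflows.

All parameters have order at most 5, including the input term, which every program
point carries. The recognizer therefore has order 6.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
$\nt{Main}$ makes attempts $h=h_0,h_0+1,\dots$, where $h_0\ge2$ is a constant. Attempt $h$
uses $m=2^h$, $K=4m$ and $\ell=h$. It reads the input and runs the tree machine, and it
ends in $\ee$ or $\Omega$ if $M$ accepts or rejects. On overflow, it doubles the numerals
for $m$ and $K$ by counting up to their old values, applies $\nt{Amp}$ once more, and
starts the next attempt.

Stop the run at the end of the first wrong comparison, if there is one. In the stopped
run, attempt $h$ makes at most
\[ A\cdot\min(T,2^m)\cdot m^{c_1} \]
comparisons and other steps. Here $c_1$ is absolute and $A$ depends only on $M$. By
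Lemma~\ref{lem:compare}, each comparison is wrong with conditional probability at most
$K^{-m}\le4^{-m}$. The probability of any wrong comparison is thus at most
$\sum_{m\ge2^{h_0}}A\,m^{c_1}2^{-m}$. We fix $h_0$ so that this is at most $\frac1{10}$.

An attempt with $2^m>U$ does not overflow, so every attempt in the stopped run has
$m=O(\log T)$. A comparison has conditional expected cost $O(3^hK^9)=O(m^{11})$. The
expected length of the stopped run is therefore $O(T\log^{c_1+11}T)$. By Markov's
inequality, it exceeds ten times this bound with probability at most $\frac1{10}$.

If no comparison is wrong, the answer is that of $M$ on the random bits supplied to it,
and $M$ errs with probability at most $\frac1{10}$. So with probability at least
$\frac7{10}$ the recognizer answers correctly within the stated time.
\end{proof}

\subsection{Decreasing the Order}
\label{sec:decrease}

The high orders above come from arrays of unbounded length. We now keep $m$ constant and
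let the base $B$ grow instead. An array is then simply $D+1$ parameters, and an index
is resolved by $O(1)$ comparisons with constants. A tree has the order-2 type
$C\to\cdots\to C\to C$, with one argument for each of the entries
$\tilde q=q_0\cdots q_D$. For each $r\le D$ we have a constructor
\[ \nt{Node}_r\;c\;t\;t'\;\tilde q\;x\;y=
   \nt{Eq}\;q_r\;c\;(t\;\tilde q\;x\;y)\;(t'\;\tilde q\;x\;y). \]
All variables now have order at most 2, and each unit of cost of the tree machine takes
$O(1)$ comparisons and other steps. The recognizers of orders 4 and 3 differ in how
they read the input.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b) and (c)]
Let $\eta=\varepsilon/(c_0+9)$ and $m=\lceil c_M/\eta\rceil$, assuming $c_0\ge1$. Fix $\ell$
with $2^\ell\ge2m+c_0+1$. Attempt $h\ge h_0$ uses $B=K=2^h$, where
$2^{h_0}\ge\max(10,D+1)$.

For (b), let $\tilde v$ be the list of all parameters of the tree machine. We add a
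parameter $x:\oo$, which holds the call that doubles $K$ and starts the next attempt.
The type $\kappa$ takes $\tilde v$ and $x$ and returns $\oo$, so it has order 3. The term
$W_b\,f\,\tilde v\,x$ runs the code that receives the letter $b$, and then calls $f$ with
the updated parameters. The term $Z\,\tilde v\,x$ runs the simulation of $M$. On overflow,
both continue with $x$. The non-terminals that carry a term of type $\kappa$ have
order 4.

For (c), the type $\kappa$ takes $2m+1$ numerals and three arguments
$x_0,x_1,x_{\mathrm{end}}$ of type $\oo$, so it has order 2. The numerals are $\num K$ and
the digits of two positions, the current one and the target. The non-terminal $W_b$
forms the comparator from $\num K$, which it can do since $\ell$ is constant. If the two
positions agree, it continues with $x_b$. Otherwise it increments the current position
and calls the rest of the input. The non-terminal $Z$ continues with
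$x_{\mathrm{end}}$. Every program point carries the input term, and the tree machine
obtains the letters by asking for the targets $0,1,2,\dots$ in turn. This adds
$O(\min(n+1,B^m)^2)$ comparisons and other steps to each attempt. The order is 3.

In both cases, stop the run as before at the first wrong comparison. Attempt $h$ makes
$O(B^{2m+c_0})$ comparisons, with a constant that does not depend on $h_0$. By the choice
of $\ell$, one of them is wrong with probability $O(2^{-h})$. The sum over $h\ge h_0$ is
at most $\frac1{10}$ if $h_0$ is large.

Every attempt has $B=O(U^{1/m})=O(T^\eta)$. Its expected length is $O(TB^{c_0+9})$ in
case (b), and $O((n^2+T)B^{c_0+9})$ in case (c). These bounds grow geometrically with
$h$, so their sums are $O(T^{1+\varepsilon})$ and $O((n^2+T)T^\varepsilon)$. We conclude
as in part (a).
\end{proof}

Together with Proposition~\ref{prop:converse}, the theorem gives the following.

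\begin{corollary}
\label{cor:bpp}
For every $k\ge3$, the languages decided in polynomially many steps by recognizers of
order at most $k$ are exactly those in $\BPP$. For every $k\ge6$ and every
constructible $T$,
\[ \bigcup_{c}\TIME_k(T\log^cT)=\bigcup_c\BPTIME(T\log^cT). \]
\end{corollary}

\begin{remark}
Consider the problem of estimating, within $\frac1{10}$, the probability that a given
term terminates within $t$ steps under a fixed set of rules, with $t$ in unary. Sampling
solves it in probabilistic polynomial time. By Corollary~\ref{cor:bpp}, if it could be
solved in deterministic polynomial time for every fixed set of order-3 rules, then
$\mathsf P=\BPP$.
\end{remark}

\section{Lower Bounds at Orders 2, 3 and 4}
\label{sec:lower}

We now show that the slowdown at low orders cannot be avoided. Consider the padded
inner product language
\[ \IP=\Bigl\{\,x\,0^m\,y \;\Bigm|\; m\ge1,\ x,y\in\{0,1\}^m,\
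   \textstyle\sum_i x_iy_i\text{ is odd}\,\Bigr\}. \]
A deterministic RAM decides it in linear time.

\begin{theorem}
\label{thm:lower}
Suppose that a recognizer of order $k$ decides $\IP$ within $T(n)$ steps. Then, for all
sufficiently large multiples $n$ of $3$:
\begin{enumerate}
\item[(a)] $T(n)\ge2^{\Omega(n)}$ if $k\le2$;
\item[(b)] $T(n)=\Omega(n^2/\log n)$ if $k\le3$;
\item[(c)] $T(n)\ge n^{1+\delta}$ if $k\le4$, where $\delta>0$ depends only on the type
$\kappa$ of the input.
\end{enumerate}
\end{theorem}

We cut the input into a prefix and a suffix, and write the acceptance probability as a
sum of products with one factor for each side. We then show that short runs contribute
to few summands, whereas the inner product needs exponentially many. Throughout, the
recognizer is fixed and $\order(\kappa)\le3$.

\subsection{The Weighted Relational Model}

A \emph{point} of a type $\kappa_1\to\cdots\to\kappa_j\to\oo$ is a tuple
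$(\alpha_1,\dots,\alpha_j)$, where $\alpha_i$ is a finite multiset of points of $\kappa_i$.
In particular, $\oo$ has exactly one point. Let $\mathcal R$ be the semiring of formal
power series in two variables $\xi,\zeta$ with coefficients in $[0,\infty]$, where
$0\cdot\infty=0$. We allow \emph{weighted} rules $F\,\tilde x=r_1t_1+r_2t_2$ with
$r_1,r_2\in\mathcal R$. An ordinary rule has the weights $p$ and $1-p$. The weight of a
reduction sequence is the product of the weights of its steps.

We use the model of Laird, Manzonetto, McCusker and Pagani~\cite{LMMP}, in the power
series presentation that Dal Lago, Fiorillo and Pistone~\cite{DFP} give for PHORS. A
closed term $s$ denotes a family of coefficients $\sem s_p\in\mathcal R$, indexed by the
points $p$ of its type. The family is read as the series
\[ \sem s(\mathbf x_1,\dots,\mathbf x_j)=
   \sum_{p=(\alpha_1,\dots,\alpha_j)}\sem s_p\,
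   \mathbf x_1^{\alpha_1}\cdots\mathbf x_j^{\alpha_j}, \]
where $\mathbf x_i$ has one indeterminate for each point of $\kappa_i$. Application is
substitution of series, $\sem\ee=1$, $\sem\Omega=0$, and the non-terminals denote the least
solution of their rules.

\begin{theorem}[Adequacy~\cite{LMMP}]
\label{thm:adequacy}
For a closed term $s:\oo$, the value $\sem s$ is the sum of the weights of all reduction
sequences from $s$ to $\ee$.
\end{theorem}

Let $u$ and $v$ be words, and let $\alpha$ be a finite multiset of points of $\kappa$. Write
$W_u(s)$ for $W_{u_1}(\cdots(W_{u_{|u|}}s)\cdots)$. Let $A_u(\alpha)$ be the coefficient
at $\alpha$ of $\sem{\lambda f.\,\nt{Main}\,(W_u(f))}$, and let
$B_v(\alpha)=\prod_{p\in\alpha}\sem{\enc v}_p$. Both are in $[0,\infty]$. By adequacy,
\begin{equation}
\label{eq:factor}
\Pr[\text{$uv$ is accepted}]=\sum_\alpha A_u(\alpha)\,B_v(\alpha).
\end{equation}

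We view $\alpha$ as a forest. Define the \emph{positions} $\pi$ of $\kappa$ and their types
$\kappa_\pi$ as follows. The empty sequence $\epsilon$ is a position, with
$\kappa_\epsilon=\kappa$. If $\kappa_\pi=\kappa_1\to\cdots\to\kappa_j\to\oo$, then each $\pi i$
with $1\le i\le j$ is a position, with $\kappa_{\pi i}=\kappa_i$. Let $a\ge1$ bound all these
arities $j$.

A point of $\kappa$ is then a finite unordered tree with its root at position $\epsilon$, in
which the children of a vertex at $\pi$ are at positions $\pi i$. The \emph{size} of a tree
or a forest is its number of vertices. We call it \emph{thin} if every vertex at a
position of order 1 has at most one child.

\subsection{The Forests of Short Runs}

To relate forests to runs, we add for each position a non-terminal
$P_\pi:\kappa_\pi\to\kappa_\pi$, called a \emph{probe}, with the rule
\[ P_\pi\;f\;x_1\cdots x_j=r_\pi\cdot f\;(P_{\pi1}\,x_1)\cdots(P_{\pi j}\,x_j). \]
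The weights $r_\pi$ will be chosen below. We consider the \emph{probed term}
$\nt{Main}\,(W_u(P_\epsilon\enc v))$. Its steps are \emph{ordinary steps} and
\emph{probe steps}, and the steps of $P_\epsilon$ are called \emph{root steps}. A probe is
\emph{ground} if $\kappa_\pi=\oo$.

A probe always occurs applied to a closed term, its \emph{content}, which is never
modified. Give a fresh name to the initial probe and to each probe created by a probe
step, and let copies keep their name. The content of a probe contains only older names.
A probe step exposes the head of the content, so every sequence of consecutive probe
steps is finite. Erasing the probes therefore gives a bijection between the accepting
runs of the probed term and those on $uv$. It preserves the ordinary steps.

\begin{lemma}
\label{lem:probes}
An accepting run with $t$ ordinary steps and $r$ root steps has $O((r+1)t)$ probe steps.
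The constant depends only on $\kappa$.
\end{lemma}
\begin{proof}
Call a term \emph{even} if each outermost probe $P_\pi$ in it has $|\pi|$ even and has an
odd content. Call it \emph{odd} if each outermost probe has $|\pi|$ odd and has an even
content. A term without probes is both. The initial term is even. An ordinary step
preserves each property, and a probe step exchanges them. Hence two consecutive probe
steps are at positions whose lengths have opposite parities.

The content of a non-ground probe has a function type. A step of such a probe is
therefore followed by an ordinary step, or by a step of an older non-ground probe. Since
$\order(\kappa)\le3$, a non-ground position of odd length has length $1$. Probes at these
positions are created only by root steps, so they have at most $ar$ names in all. A
maximal sequence of consecutive non-ground probe steps thus has length at most $2ar+1$,
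and it is followed by an ordinary step. There are at most $(2ar+1)t$ non-ground probe
steps in total.

A step of a ground probe leaves only its content, in which its name does not occur. So
each ground name takes at most one step. Apart from the initial one, names are created
only by non-ground probe steps, at most $a$ at a time. The bound follows.
\end{proof}

The next lemma expresses, in the relational model, the observation behind the
order-lowering translation of~\cite{KDG}: a call of an order-1 function enters at most
one of its arguments.

\begin{lemma}
\label{lem:thin}
If $A_u(\alpha)B_v(\alpha)\neq0$, then $\alpha$ is thin.
\end{lemma}
\begin{proof}
We first compute the effect of the probes. We claim that $P_\pi$ multiplies the
coefficient of its argument at a point $p$ by the product, over the vertices of $p$, of
the weights of their positions. Indeed, by induction on the type, the rule for $P_\pi$
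rescales each indeterminate of $\mathbf x_i$ by the corresponding product, and then
multiplies the series by $r_\pi$.

Now fix a position $\pi$ of order 1. Give all other probes the weight $1$, and change the
rule for $P_\pi$ to
\[ P_\pi\;f\;x_1\cdots x_j=f\;x_1\cdots x_j+\xi\cdot f\;(E\,x_1)\cdots(E\,x_j),
   \qquad E\,x=\zeta\cdot x. \]
By the same computation, the probed term now denotes
\[ \sum_\alpha A_u(\alpha)B_v(\alpha)\prod_{\nu}\bigl(1+\xi\zeta^{d(\nu)}\bigr), \]
where $\nu$ ranges over the vertices of $\alpha$ at $\pi$, and $d(\nu)$ is the number of
children of $\nu$.

Consider a reduction sequence that chooses the summand with $\xi$ exactly once. When it
does so, the arguments $x_i$ do not contain $E$. After a first step of $E$, the term is one
of these arguments, so there is no second step of $E$. By adequacy, the coefficient of
$\xi\zeta^d$ is zero for every $d\ge2$. As all coefficients are non-negative,
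$A_u(\alpha)B_v(\alpha)=0$ whenever some $d(\nu)\ge2$.
\end{proof}

Let $\mathcal F(N,S)$ be the set of thin forests with at most $N$ roots and size at most $S$.

\begin{lemma}
\label{lem:cut}
There is a constant $c$ such that, for all words $u,v$ and all $N,T\ge1$, the sum
\[ \sum_{\alpha\in\mathcal F(N,\,cNT)}A_u(\alpha)B_v(\alpha) \]
is at most the probability that $uv$ is accepted, and at least the probability that it
is accepted with at most $T$ ordinary steps and at most $N$ root steps.
\end{lemma}
\begin{proof}
The upper bound follows from~\eqref{eq:factor}. For the lower bound, take
$r_\epsilon=\xi\zeta$, and $r_\pi=\zeta$ for $\pi\ne\epsilon$. By the claim at the start of the
previous proof, the coefficient of $\xi^r\zeta^s$ in the value of the probed term is the
sum of $A_u(\alpha)B_v(\alpha)$ over the forests with $r$ roots and size $s$. By adequacy, it
is also the probability of accepting with $r$ root steps and $s$ probe steps. Sum over
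$r\le N$ and $s\le cNT$, and apply Lemmas~\ref{lem:probes} and~\ref{lem:thin}.
\end{proof}

\subsection{Counting Forests}

\begin{lemma}
\label{lem:count}
Let $d=a(a+1)$ and $\gamma=1/(d+1)$. For integers $1\le N\le S$ with $S\ge2$,
\[ \log|\mathcal F(N,S)|=
\begin{cases}
O(\log(N+1)) & \text{if }\order(\kappa)\le1,\\
O(N\log S) & \text{if }\order(\kappa)\le2,\\
O(NS^{1-\gamma}\log S) & \text{if }\order(\kappa)\le3.
\end{cases} \]
\end{lemma}
\begin{proof}
A position of order at most 1 has at most $a+1$ thin points. In the first case, a forest
is thus determined by at most $a+1$ multiplicities, each at most $N$.

A thin point at a position of order at most 2 is determined by at most $d$
multiplicities. So there are at most $(s+1)^d$ such points of size at most $s$. Listing
the at most $N$ trees of a forest gives the second case.

A thin point of a type of order at most 3 consists of at most $a$ multisets of points of
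the previous kind. Let $s=\lceil S^\gamma\rceil$. To describe one such multiset of total
size at most $S$, give the multiplicity of every point of size at most $s$, and list the
at most $S/s$ larger members. This takes
\[ O\bigl(((s+1)^d+S/s)\log S\bigr)=O(S^{1-\gamma}\log S) \]
bits. Listing the trees of a forest gives the third case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=3m$, let $T$ be any integer with $T\ge T(n)$, and put $N=\lceil4T/m\rceil$. Put
$S=cNT$, for an integer $c\ge2$ as in Lemma~\ref{lem:cut}, and let
$\mathcal F=\mathcal F(N,S)$.

As in Hennie's crossing argument~\cite{Hennie}, we average over the cuts in the padding.
Define a $2^m\times2^m$ matrix $Q$ by
\[ Q(x,y)=\frac1m\sum_{i=1}^m\ \sum_{\alpha\in\mathcal F}
   A_{x0^i}(\alpha)\,B_{0^{m-i}y}(\alpha). \]
By~\eqref{eq:factor}, every product here is finite. If one factor is infinite for some
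row or column, then the other factor vanishes identically, and the summand can be
dropped. So $Q$ has rank at most $m|\mathcal F|$.

By Lemma~\ref{lem:cut} we have $0\le Q(x,y)\le1$, and $Q(x,y)\le\frac13$ if
$x0^my\notin\IP$. Suppose that $x0^my\in\IP$. Mark each symbol of the input term with its
place, and let copies keep their marks. A root step at a given cut is immediately
followed by a step of the marked symbol just after that cut. So for an accepting run of
length at most $T$, the numbers of root steps at the $m$ cuts sum to at most $T$. At least
three quarters of these numbers are therefore at most $N$. Lemma~\ref{lem:cut} gives
$Q(x,y)\ge\frac34\cdot\frac23=\frac12$.

We now apply the standard spectral bound on approximate rank (cf.~\cite{Krause}). Let
$Q'(x,y)=\frac5{12}-Q(x,y)$ and $H(x,y)=(-1)^{\sum_ix_iy_i}$. Then
$H(x,y)Q'(x,y)\ge\frac1{12}$ and $|Q'(x,y)|\le1$. The operator norm of the Hadamard matrix
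$H$ is $2^{m/2}$. The trace norm of $Q'$ is at most $\sqrt{\operatorname{rank}Q'}$ times
its Frobenius norm, and the latter is at most $2^m$. Hence
\[ \frac{4^m}{12}\le\sum_{x,y}H(x,y)Q'(x,y)\le
   2^{m/2}\cdot\sqrt{m|\mathcal F|+1}\cdot2^m. \]
It follows that $\log_2|\mathcal F|\ge m/2$ for large $m$.

It remains to compare this with Lemma~\ref{lem:count}. If $k\le2$, we get
$N\ge2^{\Omega(m)}$, which proves (a). If $k\le3$ and $T\le m^2$, then $\log S=O(\log m)$,
so $N=\Omega(m/\log m)$, which proves (b).

If $k\le4$, put $\delta=\gamma/4$ and suppose that $T(n)<n^{1+\delta}$. Taking
$T=\lceil n^{1+\delta}\rceil$ gives $N=O(m^\delta)$ and $S=O(m^{1+2\delta})$. Therefore
\[ \log|\mathcal F|=O(m^{1+3\delta-\gamma}\log m)=o(m), \]
which is impossible for large $m$. This proves (c).
\end{proof}

\begin{corollary}
The least order at which recognizers decide all of $\BPP$ in polynomially many steps is
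3. The least order at which they decide all of $\BPTIME(T)$ in $O(T^{1+\varepsilon})$
steps, for every constructible $T$ and every $\varepsilon>0$, is 4. The least order at
which they do so in $T\log^{O(1)}T$ steps is 5 or 6.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $\IP\in\BPTIME(n+2)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns inputs given as the terms $\enc w$. We make no claim
about other ways of accessing the input. The restriction to order 4 is needed in
Lemma~\ref{lem:probes}. At higher orders, a function can be handed back and forth across
the cut many times during a single call of the suffix, and the forest can be much larger
than the run.
\end{remark}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Probabilistic higher-order recursion schemes.}
The closest work is~\cite{KDG}. The ideas of keeping a number in the bias of a function
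of type $\oo\to\oo\to\oo$, and of testing a bias by a random walk, come from its
undecidability proof. The bounded-error simulation of counter machines is in Appendix~C
of its revised version, whose proofs the authors attribute to ChatGPT. It needs only
order 2, where Theorem~\ref{thm:lower}(a) shows that some linear-time languages take
exponential time. Li, Murawski and Ong~\cite{LMO} and Dal Lago, Fiorillo and
Pistone~\cite{DFP} recover decidability of almost sure termination by limiting the
duplication of arguments. Our recognizers duplicate arguments without bound.

\smallskip\noindent\textbf{Probabilistic automata.}
Comparing counters by tossing coins goes back to Freivalds~\cite{Freivalds}. Dwork and
Stockmeyer~\cite{DS} proved that two-way finite automata gain no languages from this in
polynomial expected time. Corollary~\ref{cor:bpp} shows that there is no such gap for
PHORS from order 3 on.

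\smallskip\noindent\textbf{Expressive power of higher-order programs.}
Hillebrand and Kanellakis~\cite{HK} showed that pure simply typed terms decide exactly the
regular languages of Church-encoded words. Hillebrand, Kanellakis and
Mairson~\cite{HKM} obtained much larger classes with database inputs and an equality test
on atoms. Lemma~\ref{lem:compare} plays the role of that test here. Jones~\cite{Jones}
related type order to complexity classes for programs that can inspect their input but
cannot construct data, and Kop and Simonsen~\cite{KS} showed that non-determinism
increases the power of such programs. The higher-order characterizations of
probabilistic polynomial time in~\cite{DP,DG} have built-in numbers or strings, and use
types to enforce the time bound. In our setting the time bound is imposed from outside,
and the difficulty is the absence of data.

\smallskip\noindent\textbf{Cost of language restrictions.}
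The untyped $\lambda$-calculus and Turing machines simulate each other with polynomial
overhead~\cite{DM}. Pippenger~\cite{Pippenger} proved a logarithmic gap between pure and
impure Lisp for an on-line problem on symbolic data. Hillerstr\"om, Lindley and
Longley~\cite{HLL} proved an asymptotic speedup from effect handlers. Our separations are
between type orders within one language.

\smallskip\noindent\textbf{Proof techniques.}
The rebuilding schedule is due to Bentley and Saxe~\cite{BS}, and the averaging over cuts
to Hennie~\cite{Hennie}. The weighted relational model is from~\cite{LMMP}, and it was
applied to PHORS in~\cite{DFP}. De Carvalho~\cite{dC} related the sizes of relational
points to execution time. We combine these tools by counting the points that a short run
can use, which bounds the rank of the acceptance matrix.

\section{Conclusion}
\label{sec:conc}

We have shown that, for deciding languages with bounded error, PHORS of order 6 and
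probabilistic RAMs have the same time complexity up to polylogarithmic factors, for all
constructible time bounds. Once a coin is available, the restriction to simple types and
finite data thus costs very little time. Restricting the order does cost time: with the
input given as a term, the order-2, order-3 and order-4 recognizers of a linear-time
language may need exponential, nearly quadratic and polynomially superlinear time.

We have not determined whether polylogarithmic slowdown is possible at order 5, and we
have not tried to minimize the exponent $c^*$. We also do not know whether a recognizer
of some order can decide a non-regular language in a linear number of steps.

\end{document}
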